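# Technical Report: Active Users and the Order of Their Rates in the MAC with Correlated Channel-State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which users can achieve a positive rate over a finite-alphabet memoryless multiple access channel with correlated states known non-causally at the encoders and no input costs. They form the greatest fixed point of a single-letter monotone map. The users who obtain a positive rate in the random binning region of Philosof, Zamir and Erez form its least fixed point. The two sets agree for every channel if and only if the states are nested. When all joint probabilities of states and output are at least $\gamma>0$, we characterize the whole capacity region up to a factor that depends only on $\gamma$, the number of users and the alphabet sizes. We also find the exact capacity region of a ring channel on which the binning region, and for two users its extension by finite-field coset codes, contains only the origin.

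## I. The Problem Setup

A $K$-user discrete memoryless multiple access channel (MAC) with states is specified by
$$W(y|x,s)\quad\text{and}\quad P(s),$$
where $x=(x_1,\dots,x_K)\in\mathcal X=\prod_k\mathcal X_k$, $s=(s_1,\dots,s_K)\in\mathcal S=\prod_k\mathcal S_k$ and $y\in\mathcal Y$. All alphabets are finite and there are no input costs. The state vectors are i.i.d. in time, and their components may be correlated. We write
$$F(y,s|x)\triangleq P(s)W(y|x,s).$$

The messages $M_k$ are independent and uniform. Encoder $k$ is a map
$$\phi_k:\{1,\dots,2^{nR_k}\}\times\mathcal S_k^n\to\mathcal X_k^n,$$
and the decoder sees only $Y^n$. Let $\mathcal C$ be the capacity region for average error probability, and let $C_k$ be the largest $R_k$ in $\mathcal C$. The *causal* capacity region is defined in the same way, with $X_{k,i}$ a function of $(M_k,S_k^i)$. Logarithms are to base 2.

For a joint law $P(s)\prod_kp(u_k,x_k|s_k)W(y|x,s)$ with finite auxiliary alphabets and a set $B$ of users, put
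$$
\begin{aligned}
\Delta(B)&\triangleq I(U_B;Y|U_{B^c})-I(U_B;S_B|U_{B^c})\\
&=\sum_{k\in B}H(U_k|S_k)-H(U_B|Y,U_{B^c}).
\end{aligned}\tag{1}
$$
The *binning region* $\mathcal R$ is the closed convex hull of the nonnegative rate vectors that satisfy $\sum_{k\in B}R_k\le\Delta(B)$ for all $B$, under some such law. For $K=2$ this is the inner bound of Philosof, Zamir and Erez [1], which extends those of Gel'fand and Pinsker [2] and Jafar [3].

Call user $k$ *active* in a region if the region has a point with $R_k>0$. We ask whether $\mathcal R$ and $\mathcal C$ have the same active users, and how large the rates of the active users are.

Philosof and Zamir [4] showed that binning can lose rate, but in their binary example it still gives both users a positive rate. Larger inner bounds based on algebraic codes appear in [5], [6]. We know of no earlier general criterion for a user to be active in this model, and of no general inner and outer bounds that match up to a constant factor.

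## II. Main Results

A *strategy* of user $k$ is a map $\tau_k:\mathcal S_k\to\mathcal X_k$. For a set $A$ of users, let $Q^A_\tau$ be the law of $(Y,S_A)$ in one channel use with $X_j=\tau_j(S_j)$ for all $j$. Define
$$\Phi(A)\triangleq\{k:\ Q^A_\tau\text{ depends on }\tau_k\text{ for some choice of the other strategies}\}.$$
These are the users whom the decoder could hear if it were told $S_A$. The map $\Phi$ is monotone. Iterating it from the empty set gives its least fixed point $A_{\min}$, which lies in every $A$ with $\Phi(A)\subseteq A$. Iterating it from the full set gives its greatest fixed point $A_{\max}$, which contains every $A$ with $A\subseteq\Phi(A)$.

**Theorem 1.** *The set of active users of $\mathcal C$ is $A_{\max}$. The set of active users of $\mathcal R$, and also of the causal capacity region, is $A_{\min}$.*

Thus binning needs a first user who can be heard without help, whereas general codes allow the users to rely on one another in a circle. In particular, if each input affects $W$ at some state of positive probability, then all users are active in $\mathcal C$.

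To measure the rates, we expand the channel law. For each $j$, fix orthogonal bases of $\mathbb R^{\mathcal X_j}$ and $\mathbb R^{\mathcal S_j}$ that contain the constant $1$, scaled so that each element has maximum modulus $1$. A *term* $t$ selects elements $\alpha_{j,t}$ and $\beta_{j,t}$ of these bases for every $j$. Then, uniquely,
$$F(y,s|x)=\sum_tc_t(y)\Gamma_t(x,s),\qquad\Gamma_t(x,s)\triangleq\prod_j\alpha_{j,t}(x_j)\beta_{j,t}(s_j).\tag{2}$$
The users who *act* in $t$, and the other users whose states $t$ *needs*, are
$$O_t\triangleq\{j:\alpha_{j,t}\ne1\},\qquad N_t\triangleq\{j:\alpha_{j,t}=1,\ \beta_{j,t}\ne1\}.$$
Let $\mathbb E_0$ denote expectation when $X$ is uniform and independent of $S$. The *strength* of $t$ is
$$\rho_t\triangleq\mathbb E_0\big[(\mathbb E_0[\Gamma_t|Y])^2\big]\in[0,1].$$
By orthogonality, $\mathbb E_0[\Gamma_t\mathbf 1\{Y=y\}]=c_t(y)\|\Gamma_t\|_2^2/|\mathcal X|$, where $\|\Gamma_t\|_2\ge1$. Hence $\rho_t>0$ if and only if $c_t\not\equiv0$, and
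$$a_t\triangleq\sum_y|c_t(y)|\le|\mathcal X|\sqrt{\rho_t}.\tag{3}$$

The *input terms* of the channel are those with $O_t\neq\emptyset$ and $\rho_t>0$. They form a set $\mathcal T$. A *family* is a nonempty set $\mathcal F\subseteq\mathcal T$, and we write
$$O(\mathcal F)=\bigcup_{t\in\mathcal F}O_t,\qquad N(\mathcal F)=\Big(\bigcup_{t\in\mathcal F}N_t\Big)\setminus O(\mathcal F),\qquad\rho(\mathcal F)=\prod_{t\in\mathcal F}\rho_t.$$
The family is *closed* if $N(\mathcal F)=\emptyset$. Starting from $\Lambda^{(0)}=0$, define
$$\Lambda_k^{(i+1)}=\max_{\mathcal F:\,k\in O(\mathcal F)}\ \rho(\mathcal F)\min_{j\in N(\mathcal F)}\Lambda_j^{(i)},\qquad\Lambda\triangleq\Lambda^{(K)}.\tag{4}$$
Throughout, an empty minimum is $1$ and an empty maximum is $0$. Families of at most $K$ terms suffice in (4), since one may keep a single term for each user in $O(\mathcal F)$. Finally, let
$$\rho^*\triangleq\max\{\rho_t:t\in\mathcal T,\ N_t=\emptyset\},\qquad c\triangleq\frac1{2K(1+\log|\mathcal S|)}.$$

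**Theorem 2.** *Suppose that $F(y,s|x)\ge\gamma>0$ for all $y,s,x$. There is a constant $\kappa$, depending only on $\gamma$, $K$ and the alphabet sizes, such that*
$$\frac{c^K}{K}\prod_k[0,\Lambda_k]\ \subseteq\ \mathcal C\ \subseteq\ \kappa\prod_k[0,\Lambda_k]\tag{5}$$
*and*
$$\frac{\rho^*}2\le\max_{R\in\mathcal R}\sum_kR_k\le\kappa\rho^*.\tag{6}$$
*The left-hand bounds hold for every channel.*

Two examples with $\pm1$ alphabets illustrate (4). If the input terms are $x_1s_2$ and $x_2s_1$, with strengths $\rho_1,\rho_2$, then $\Lambda_1=\Lambda_2=\rho_1\rho_2$ and $\rho^*=0$. If they are $x_1s_2s_3$, $x_2$ and $x_3$, with strengths $\rho_1,\rho_2,\rho_3$, then $\Lambda_1=\rho_1\min\{\rho_2,\rho_3\}$.

Our constant $\kappa$ is large, so the content of (5) is the exact order of every rate as some of the strengths tend to zero, at arbitrary relative speeds. For instance, let $P$ have full support and let $W_\varepsilon=(1-\varepsilon)/|\mathcal Y|+\varepsilon W$. Every input term then has strength $\Theta(\varepsilon^2)$. Each active user therefore has $C_k=\Theta(\varepsilon^{2e_k})$, where the positive integer $e_k$ is read off from (4).

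The classification of terms by $O_t$ and $N_t$ comes from the theory of processes without a fixed causal order [7], [8]. Jia and Sakharwade [9] used it to decide when the product of two processes contains a causal loop, and Lemma 2 below is an $n$-fold form of their calculation. Those papers do not treat rates over a MAC.

We use the function
$$J(\mu)\triangleq1-H_b\Big(\frac{1+\mu}2\Big)=\log e\sum_{l\ge1}\frac{\mu^{2l}}{2l(2l-1)},\qquad|\mu|\le1,$$
where $H_b$ is the binary entropy. The series gives $J(\mu)\ge\mu^2/2$, and $J(b\mu)\le b^2J(\mu)$ for $|b|\le1$.

**Lemma 1.** *Let $\mathcal F=\{t_1,\dots,t_n\}$ be a family with $n\le K$, and let $k\in O(\mathcal F)$. Then*
$$C_k\ge c\,\rho(\mathcal F)\min_{j\in N(\mathcal F)}\min\{1,C_j\}.$$
*If $n=1$, the same holds for the causal capacities.*

*Proof.* Write $O=O(\mathcal F)$ and $N=N(\mathcal F)$. We may assume that $C_j>0$ for $j\in N$. Put
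$$G_j=\prod_{i=1}^n\alpha_{j,t_i}(x_{j,i})\beta_{j,t_i}(s_{j,i}),\qquad|G_j|\le1.$$
For $j\in O$, the sum of $G_j$ over $x_j^n$ is zero. For $j\in N$, $G_j$ depends only on $s_j^n$. For all other $j$, $G_j=1$.

- *Block strategies:* Given a sign $\xi_j\in\{\pm1\}$ and its states $s_j^n$, user $j\in O$ draws $x_j^n$ with probability $(1+\xi_jG_j)/|\mathcal X_j|^n$. The other users draw their inputs uniformly.
- *First phase:* Many blocks of length $n$ are used. User $k$ encodes its message in its sequence of signs. The other signs are held fixed.
- *Second phase:* The users $j\in N$ take turns sending their first-phase states, uncompressed, at rates approaching $C_j$. Describing past states to the decoder is an idea used in [10].
- *Decoder:* It recovers these states, and then decodes from $\hat Y=(Y^n,S_N^n)$ in each block.

*Analysis:* Let the signs be independent and uniform, and let $\xi=\prod_{j\in O}\xi_j$. Averaged over the signs, the inputs are uniform and independent of the states. Moreover,
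$$\mu\triangleq\mathbb E[\xi|\hat Y]=\mathbb E_0\Big[\prod_{j\in O}G_j\,\Big|\,\hat Y\Big].$$
Since $\prod_jG_j=\prod_i\Gamma_{t_i}(X_i,S_i)$, we have
$$\mathbb E_0\Big[\mu\prod_{j\in N}G_j\,\Big|\,Y^n\Big]=\prod_i\mathbb E_0[\Gamma_{t_i}|Y_i].$$
Jensen's inequality gives $\mathbb E\mu^2\ge\rho(\mathcal F)$. As $\xi$ is independent of $\xi_{O\setminus k}$,
$$I(\xi_k;\hat Y|\xi_{O\setminus k})=I(\xi;\hat Y,\xi_{O\setminus k})\ge\mathbb EJ(\mu)\ge\rho(\mathcal F)/2.\tag{7}$$
So, for some fixed value of $\xi_{O\setminus k}$, the memoryless channel from $\xi_k$ to $\hat Y$ carries $\rho(\mathcal F)/2$ bits per block.

In the second phase only one user has a message at a time. By fixing the other messages and expurgating, we may take its code to have small maximal error probability. Asymptotically, the two phases take at most $K+K\log|\mathcal S|/\min_{j\in N}C_j$ channel uses per block, which gives the stated rate. The private randomness can be fixed without increasing the average error probability. For $n=1$ the scheme is causal whenever the second-phase codes are. ∎

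**Lemma 2.** *Consider $n$ independent uses of possibly different channels with state law $P$, and encoders that may use private randomness. Let $B$ be a set of users. Suppose that no closed family $\mathcal F$ of input terms of these channels has $O(\mathcal F)\cap B\ne\emptyset$. Then the law of $Y^n$ does not depend on the encoders of the users in $B$.*

*Proof.* Let $q_j(x_j^n|s_j^n)$ be encoder $j$, and let $c_{i,t}$ be the coefficients of the $i$th channel. By (2),
$$\Pr(y^n)=\sum_{t_1,\dots,t_n}\prod_ic_{i,t_i}(y_i)\prod_j\sigma_j,$$
where
$$\sigma_j=\sum_{x_j^n,s_j^n}q_j(x_j^n|s_j^n)\prod_i\alpha_{j,t_i}(x_{j,i})\beta_{j,t_i}(s_{j,i}).$$
If $j$ lies in no $O_{t_i}$, then $\sigma_j=\prod_i\sum_{s_j}\beta_{j,t_i}(s_j)$. This does not depend on $q_j$, and it is zero if $j$ lies in some $N_{t_i}$. So, unless a summand vanishes for all encoders, its input terms (if any) form a closed family. No user in $B$ acts in such a family. ∎

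*Proof of Theorem 1.* We first show that
$$\Phi(A)=\bigcup\{O_t:\ t\in\mathcal T,\ N_t\subseteq A\}.\tag{8}$$
Substitute $x_j=\tau_j(s_j)$ in (2) and sum over $s_{A^c}$. The contribution of $t$ vanishes unless $N_t\subseteq A$, and it involves $\tau_k$ only if $k\in O_t$. This gives one inclusion. The other follows from (7) with $\mathcal F=\{t\}$, because a randomized strategy is a mixture of strategies.

*The region $\mathcal C$:* By (8), a closed family satisfies $O(\mathcal F)\subseteq\Phi(O(\mathcal F))$, so $O(\mathcal F)\subseteq A_{\max}$. By Lemma 2, $Y^n$ is independent of the messages of the users outside $A_{\max}$. Conversely, if $A_{\max}\neq\emptyset$, then $\{t\in\mathcal T:N_t\subseteq A_{\max}\}$ is a closed family in which exactly the users of $A_{\max}$ act. Keep one term for each such user and apply Lemma 1.

*The causal region:* By Lemma 1 and (8), the set $A$ of active users satisfies $\Phi(A)\subseteq A$, so it contains $A_{\min}$.

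For the converse let $A=A_{\min}$, so that $Q_\tau^A$ depends only on $\tau_A$. Given the messages and the past states and outputs, each encoder applies a strategy at time $i$. The strategies of the users in $A$ are determined by $(M_A,S_A^{i-1})$, and hence so is the conditional law of $(Y_i,S_{A,i})$. By induction, $(Y^n,S_A^n)$ is independent of $M_{A^c}$.

*The region $\mathcal R$, converse:* Let $A=A_{\min}$, $B=A^c$ and $Z=(Y,S_A,X_A,U_A)$. By (1) and Jensen's inequality,
$$
\begin{aligned}
\Delta(B)&\le\mathbb E\log\frac{p(U_B|Z)}{\prod_{k\in B}p(U_k|S_k)}\\
&\le\log\sum_{z,u_B}p(u_B|z)\prod_{j\in A}p(u_j,x_j|s_j)\Big[\sum_{s_B,x_B}F(y,s|x)\prod_{k\in B}p(x_k|u_k,s_k)\Big].
\end{aligned}
$$
Conditional laws given null events are chosen arbitrarily, which only adds nonnegative summands. The bracket is the law of $(Y,S_A)$ when the users in $A$ send $x_A$ and those in $B$ use randomized strategies indexed by $u_B$. It therefore does not depend on $u_B$. Summing over $u_B$, then over $y$, and then over the remaining variables gives $1$. Hence
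$$\Delta(A_{\min}^c)\le0,\tag{9}$$
and the users outside $A_{\min}$ are inactive.

*The region $\mathcal R$, direct part:* Number the users of $A_{\min}$ as $1,2,\dots$ so that $k\in\Phi(\{1,\dots,k-1\})$. For these users take $U_k=(\tau_k,E_k)$ and $X_k=\tau_k(S_k)$. Here $\tau_k$ is a uniform strategy, and $E_k$ equals $S_k$ with probability $\varepsilon^{2^k}$ and is erased otherwise. All these random choices are independent. For the other users take $U_k$ and $X_k$ constant, so that $\Delta(B)=\Delta(B\cap A_{\min})$.

Let $B\subseteq A_{\min}$ have least element $k$, and put $A=\{1,\dots,k-1\}$. Let $\tau'$ denote the strategies of the other users in $A_{\min}$. Then
$$
\begin{aligned}
I(U_B;Y|U_{B^c})&\ge I(\tau_B;Y,U_{B^c})\ge I(\tau_k;Y,E_A|\tau')\ge\varepsilon^{2^k-2}I(\tau_k;Y,S_A|\tau'),\\
I(U_B;S_B|U_{B^c})&\le\sum_{j\in B}I(U_j;S_j)\le\varepsilon^{2^k}\log|\mathcal S|.
\end{aligned}
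$$
The quantity $I(\tau_k;Y,S_A|\tau')$ does not depend on $\varepsilon$, and it is positive because $k\in\Phi(A)\subseteq A_{\min}$. For small $\varepsilon$, therefore, $\Delta(B)>0$ for every nonempty $B\subseteq A_{\min}$. ∎

The outer bound in Theorem 2 is proved by an induction that changes the strengths. We therefore allow arbitrary *weights* $\delta_t\in(0,1]$ on a set of input terms, and write $\delta(\mathcal F)=\prod_{t\in\mathcal F}\delta_t$. Call $L\in[0,1]^K$ *admissible* if
$$v(\mathcal F)\triangleq\delta(\mathcal F)\min_{j\in N(\mathcal F)}L_j\le L_k$$
for every family $\mathcal F$ of weighted terms and every $k\in O(\mathcal F)$.

**Lemma 3.** *(a) The $K$th iterate of (4), with $\delta$ in place of $\rho$, is admissible.*

*(b) Let $L$ be admissible, and raise one weight $\delta_u$ to $1$. Then some $L'\le L/\delta_u$ is admissible for the new weights.*

*Proof.* (a) The iterates $L^{(i)}$ are nondecreasing. Suppose that coordinate $k$ increases at step $i+1\ge2$. The minimum over $N(\mathcal F)$ for a maximizing family must have increased. So some coordinate $j$ increased at step $i$ and satisfies $L_j^{(i)}\ge L_k^{(i+1)}$.

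An increase at step $K+1$ would thus give users $k_1,\dots,k_{K+1}$ such that $k_i$ increases at step $i$ and $L^{(i)}_{k_i}$ is nonincreasing in $i$. Two of these users coincide, which is a contradiction. Hence $L^{(K+1)}=L^{(K)}$.

(b) Let $\Psi=\max_{\mathcal F\ni u}v(\mathcal F)$. Then $\Psi\le\delta_u$, and $\Psi\le L_j$ for $j\in O_u$. Put
$$h(z)=\max\{z,\ \min\{z,\Psi\}/\delta_u\},\qquad L'_j=h(L_j).$$
The function $h$ is nondecreasing, with $h(1)=1$, $h(z)\le z/\delta_u$, and $b\,h(z)\le h(bz)$ for $b\in[0,1]$.

Fix $\mathcal F$ and $k\in O(\mathcal F)$, and let $\ell=\min_{j\in N(\mathcal F)}L_j$. If $u\notin\mathcal F$, the new value of $\mathcal F$ is $\delta(\mathcal F)h(\ell)\le h(v(\mathcal F))\le L'_k$. If $u\in\mathcal F$, put $b=\delta(\mathcal F)/\delta_u$. The new value is
$$b\,h(\ell)=\max\{v(\mathcal F),\ b\min\{\ell,\Psi\}\}/\delta_u.$$
Both entries of the maximum are at most $\Psi$, and the first is at most $L_k$. The second is also at most $L_k$. For $k\in O_u$ this follows from $\Psi\le L_k$. Otherwise $k\in O(\mathcal F\setminus u)$, and $N(\mathcal F\setminus u)\subseteq N(\mathcal F)\cup O_u$ gives
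$$b\min\{\ell,\Psi\}\le v(\mathcal F\setminus u)\le L_k.$$
So the new value is at most $\min\{L_k,\Psi\}/\delta_u\le L_k'$. ∎

Assume now that $P(s)\ge\gamma$ for all $s$. The *$(t,\delta)$-channel* has a $\pm1$ output with mean $\sqrt\delta\,\gamma\,\Gamma_t(x,s)/P(s)$. Its only input term is $t$. It equals the $(t,1)$-channel followed by a binary symmetric channel (BSC) of correlation $\sqrt\delta$.

We need the standard contraction property of the BSC [11]. Let $V'$ be obtained from $V\in\{\pm1\}^m$ through such BSCs, with noise independent of $(V,Z)$. Then
$$m-H(V'|Z)\le\sum_i\big[1-H(V_i'|V^{i-1},Z)\big]\le\delta\,\big[m-H(V|Z)\big],\tag{10}$$
where the first step is data processing and the second uses $J(b\mu)\le b^2J(\mu)$.

**Lemma 4.** *Let $L$ be admissible for a set of weights, of which $w$ are less than $1$. Consider $n$ independent channel uses. Each is either a $(t,\delta_t)$-channel with $\delta_t<1$, or a channel all of whose input terms have weight $1$. Let $0\le\theta<1$ and $B=\{j:L_j\le\theta\}$. Let $\Pi$ be the output law under given encoders. Let $\Pi^B$ be the output law when the users in $B$ send independent uniform inputs instead. Then*
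$$D(\Pi\|\Pi^B)\le(2^w-1)\,\theta n.$$

*Proof.* We use induction on $w$.

Suppose first that every term in which a user of $B$ acts has weight $1$. This includes the case $w=0$. Assume that a closed family $\mathcal F$ has $O(\mathcal F)\cap B\ne\emptyset$, and let $\mathcal F_B=\{t\in\mathcal F:O_t\cap B\ne\emptyset\}$. Then $\delta(\mathcal F_B)=1$. Also $N(\mathcal F_B)\cap B=\emptyset$, because $\mathcal F$ is closed. Thus $v(\mathcal F_B)>\theta\ge L_k$ for $k\in O(\mathcal F_B)\cap B$, contrary to admissibility. No such family exists, and Lemma 2 gives $\Pi=\Pi^B$.

Otherwise, choose a term $u$ with $\delta_u<1$ and a user $k\in O_u\cap B$. Let $V'$ be the outputs of the $m\le n$ uses of the $(u,\delta_u)$-channel. Let $V$ be the corresponding outputs before the BSC, and let $Z$ be all the other outputs. Since $\Gamma_u$ averages to zero over $x_k$, both $V$ and $V'$ are uniform and independent of $Z$ whenever user $k$ sends independent uniform inputs. By the chain rule and (10),
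$$
\begin{aligned}
D(\Pi\|\Pi^B)&=D(\Pi_Z\|\Pi_Z^B)+m-H(V'|Z)\\
&\le D(\Pi_Z\|\Pi^B_Z)+\delta_u\big[m-H(V|Z)\big],
\end{aligned}\tag{11}
$$
where the entropies are taken under the given encoders.

To bound the first summand, replace the outputs $V'$ by constants and delete $u$. The vector $L$ remains admissible, so this summand is at most $(2^{w-1}-1)\theta n$.

If $\theta\ge\delta_u$, the second summand is at most $\theta n$. If $\theta<\delta_u$, replace $V'$ by $V$ and raise $\delta_u$ to $1$. Take $L'$ from Lemma 3(b), and let $B'=\{j:L_j'\le\theta/\delta_u\}$. Then $k\in B'$. By the same chain rule, $m-H(V|Z)$ is at most the divergence for the new system and the set $B'$. By induction, that divergence is at most $(2^{w-1}-1)\theta n/\delta_u$.

In both cases (11) is at most $(2^w-1)\theta n$. ∎

*Proof of Theorem 2.* *Inner bounds:* Lemma 1 gives $C_k\ge c^i\Lambda_k^{(i)}$ by induction on $i$. Time sharing yields the left side of (5).

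For (6), take $t\in\mathcal T$ with $N_t=\emptyset$, and $k\in O_t$. Use the block strategies of Lemma 1 for $\mathcal F=\{t\}$, with $U_j=\xi_j$ for $j\in O_t$ and $U_j$ constant otherwise. These auxiliaries are independent of the states. By (7), the point with $R_k=\rho_t/2$ and all other rates zero lies in $\mathcal R$.

*Decomposition of the channel:* Put
$$r=|\mathcal X||\mathcal S|,\qquad\lambda=\frac\gamma{2r},\qquad\eta=\frac{\gamma\lambda}{|\mathcal Y|},\qquad\omega=\frac{|\mathcal X|^2}{\eta^2}.$$
There are $r$ terms in all. For $t\in\mathcal T$, let $\delta_t=\min\{1,a_t^2/\eta^2\}$. By (3), $\delta_t\le\omega\rho_t$. Also $\sum_yc_t(y)=0$, because $\sum_yF(y,s|x)$ does not depend on $x$. If $a_t<\eta$, then
$$W_t(y|x,s)=\frac1{|\mathcal Y|}+\frac{c_t(y)\Gamma_t(x,s)}{\lambda P(s)}$$
is a channel. It is the $(t,\delta_t)$-channel followed by the kernel that maps $v=\pm1$ to $y$ with probability $(1+v\,c_t(y)/a_t)/|\mathcal Y|$.

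For any set $\mathcal W$ of such terms, $\lambda\sum_{t\in\mathcal W}W_t\le\gamma/2\le W$. Therefore
$$W=(1-\lambda|\mathcal W|)\,W_0+\lambda\sum_{t\in\mathcal W}W_t\tag{12}$$
for a channel $W_0$ whose set of input terms is $\mathcal T\setminus\mathcal W$.

*Outer bound in (5):* Take $\mathcal W=\{t\in\mathcal T:a_t<\eta\}$, and let $L$ be as in Lemma 3(a). Each of the $K$ iterations uses families of at most $K$ terms, so $L_k\le\omega^{K^2}\Lambda_k$. If $L_k=1$, we use $C_k\le\log|\mathcal Y|$.

Suppose that $L_k<1$. Realize (12) by an i.i.d. switch that is independent of the states and messages. Give the decoder the switch sequence and, wherever $W_t$ is selected, the output of the $(t,\delta_t)$-channel in place of $Y$. The decoder can simulate $Y^n$ from these. For fixed messages and switch sequence, Lemma 4 applies with $\theta=L_k$, and $\Pi^B$ does not depend on $M_k$. Hence
$$I\big(M_k;Y^n\,\big|\,(M_j)_{j\ne k}\big)\le\mathbb E\,D(\Pi\|\Pi^B)\le2^rL_k\,n.$$
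Fano's inequality gives (5), with $\kappa=(2^r+\log|\mathcal Y|)\,\omega^{K^2}$.

*Outer bound in (6):* The sum rate is at most the supremum of $I(U;Y)-I(U;S)$, where $U=(U_1,\dots,U_K)$. If some input term with $N_t=\emptyset$ has $a_t\ge\eta$, then $\omega\rho^*\ge1$, and the bound $\log|\mathcal Y|$ suffices.

Otherwise use (12) with $\mathcal W=\{t\in\mathcal T:N_t=\emptyset\}$. By (8), the channel $W_0$ has $A_{\min}=\emptyset$. By (9), its output $Y_0$ satisfies $I(U;Y_0)\le I(U;S)$. Each $W_t$ passes through a BSC of capacity at most $\delta_t$. Since mutual information is convex in the channel,
$$I(U;Y)\le I(U;S)+\lambda\sum_{t\in\mathcal W}\delta_t\le I(U;S)+\omega\rho^*.\qquad∎$$

## III. Special Cases

The two cases singled out in [1], a single state and independent states, lie on opposite sides of our question.

**I. Single state and nested states.** Call the states *nested* if, for each pair $j,k$, one of $S_j,S_k$ is almost surely a function of the other. A single state known to all encoders is an example.

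**Theorem 3.** *Fix $P$. The regions $\mathcal R$ and $\mathcal C$ have the same active users for every finite-alphabet channel $W$ if and only if the states are nested. If they are not nested, some channel has $\mathcal R=\{0\}\ne\mathcal C$.*

*Proof.* Let the states be nested, and suppose that $A=A_{\min}$ differs from $A_{\max}$. Choose $k\in A_{\max}\setminus A$ whose state determines those of the other users in $A_{\max}\setminus A$.

The probability $\Pr(Y=y,S_A=s_A,S_k=\sigma)$ involves $\tau_k$ only through $\tau_k(\sigma)$. Changing this one value changes $Q_\tau^A(y,s_A)$ by the same amount as it changes that probability. The amount is zero, since $k\notin\Phi(A)$. Thus $k\notin\Phi(A\cup\{k\})$. But $S_{A_{\max}}$ is a function of $(S_A,S_k)$, so $k\notin\Phi(A_{\max})=A_{\max}$, a contradiction.

Conversely, suppose that neither of $S_1,S_2$ is a function of the other. For $j=1,2$ there is a function $f_j(s_1,s_2)\in[-1,1]$, not almost surely zero, with $\mathbb E[f_j|S_j]=0$. For example, take $f_1=\mathbf 1\{S_2=\sigma\}-\Pr(S_2=\sigma|S_1)$ for a suitable $\sigma$. Let $x_1,x_2\in\{\pm1\}$ and $Y=(T,V)$. Here $T$ is uniform on $\{1,2\}$ and independent of $(X,S)$, and $V=\pm1$ has conditional mean $x_Tf_T(s_1,s_2)$.

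Under any strategies $Y$ is uniform, so $A_{\min}=\emptyset$. On the other hand, $\{1,2\}\subseteq\Phi(\{1,2\})$, so $\{1,2\}\subseteq A_{\max}$. ∎

**II. Independent states.** Let $K\ge2$, with users indexed modulo $K$. Inputs and states lie in $\{0,1\}^d$, and the states are independent and uniform. The *ring channel* is
$$Y=\big(T,\ X_T\oplus S_{T+1}\oplus Z\big).\tag{13}$$
The switch $T$ equals $k$ with probability $p_k$, and $Z$ has i.i.d. Bernoulli$(\nu)$ bits with $0\le\nu<1/2$. The two are independent of each other and of the states, and the encoders know neither. Each user is thus disturbed by a state that only its neighbor knows. For $K=2$ the underlying process, a mixture of two opposite signaling directions, is the example of [9].

**Theorem 4.** *The capacity region of (13) is the set of nonnegative rate vectors with*
$$\sum_kR_k\le d\,\Big(\prod_kp_k\Big)\Big[1-H_b\Big(\frac{1-(1-2\nu)^K}2\Big)\Big].\tag{14}$$
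*For every $n<K$, the binning region of the $n$-letter extension of (13) is $\{0\}$.*

*Proof.* *Direct part:* As in [4] and [12], the states are removed by a linear combination. Here the combination runs over several channel uses. Use blocks of $K$ letters, with time indexed modulo $K$. In each block, user $k$ holds data words $D_{k,1},\dots,D_{k,K}$ and sends
$$X_{k,i}=S_{k,i+1}\oplus D_{k,k+i}.$$
Fix an index $e$. With probability $\prod_kp_k$, we have $T_i=e-i$ for all $i$. The word received at time $i$ is then
$$S_{e-i,i+1}\oplus S_{e-i+1,i}\oplus D_{e-i,e}\oplus Z_i.$$
In the sum over $i$ the states cancel, leaving $\bigoplus_kD_{k,e}\oplus\bigoplus_iZ_i$.

Each $e$ therefore gives an additive channel, with erasures known to the decoder, whose capacity per block is the right side of (14). There are $K$ such channels for every $K$ letters, and they are coded separately. Any one user can use them all, and time sharing gives the region.

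*Converse:* Let $M$ denote all the messages. Form the $K\times n$ array
$$V_{k,i}=X_{k,i}\oplus S_{k+1,i}\oplus Z_{k,i},$$
with independent copies $Z_{k,i}$ of the noise. We may take $Y_i=(T_i,V_{T_i,i})$.

Given $M$, any $K-1$ rows are jointly uniform, whether or not each row includes its noise. Indeed, fix the noise and $S^n_{k+1}$. The map from $(S^n_{k+2},\dots,S^n_k)$ to rows $k+1,\dots,k-1$ is then a triangular bijection.

For a set $\Omega$ of cells, let $f(\Omega)=d|\Omega|-H(V_\Omega|M)$. This function is supermodular, and it vanishes when $\Omega$ misses a row. With $\Omega_T=\{(T_i,i):i\le n\}$,
$$I(M;Y^n)\le\mathbb Ef(\Omega_T).$$
We bound the right side in three steps.

First, a supermodular function $g$ on the subsets of one column satisfies
$$g(B)-g(\emptyset)\ge\sum_{k\in B}\big[g(\{k\})-g(\emptyset)\big].$$
If $B$ contains each $k$ independently with probability $p_k$, this gives $\mathbb Eg(B)\ge\sum_kp_kg(\{k\})$. Applying it column by column yields $\mathbb Ef(\Omega_T)\le\mathbb Ef(\Omega')$, where $\Omega'$ contains each cell $(k,i)$ independently with probability $p_k$.

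Second, fix the selected cells outside row $k$, and let $g$ be the resulting function on the subsets of that row. It is supermodular, and $g(\emptyset)=0$. Write $[i]=\{1,\dots,i\}$, and let $B$ contain each $i$ independently with probability $p_k$. Then
$$
\begin{aligned}
\mathbb Eg(B)&=p_k\sum_i\mathbb E\big[g((B\cap[i-1])\cup\{i\})-g(B\cap[i-1])\big]\\
&\le p_k\sum_i\big[g([i])-g([i-1])\big]=p_k\,g([n]).
\end{aligned}
$$
Applying this row by row yields $\mathbb Ef(\Omega')\le(\prod_kp_k)f(\Omega_{\rm all})$, where $\Omega_{\rm all}$ is the whole array.

Third, add the noise one row at a time. Write the entropy of the array given $M$, after $k$ rows have received their noise, as $nd(K-1+h_k)$. Any $K-1$ rows are uniform, so $ndh_k$ is the entropy of any one row given the others and $M$. In particular, $h_0\ge0$. Mrs. Gerber's lemma [13] states that
$$\frac{H(V\oplus Z|U)}m\ge H_b\Big(\nu*H_b^{-1}\Big(\frac{H(V|U)}m\Big)\Big)$$
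for $V\in\{0,1\}^m$ and i.i.d. Bernoulli$(\nu)$ noise $Z$ independent of $(V,U)$, where $*$ is binary convolution. Applied to row $k$, it gives $h_k\ge H_b(\nu*H_b^{-1}(h_{k-1}))$. Hence
$$h_K\ge H_b\Big(\frac{1-(1-2\nu)^K}2\Big).$$
Since $f(\Omega_{\rm all})=nd(1-h_K)$, Fano's inequality gives (14).

*Binning:* For $n<K$, the set $\Omega_T$ always misses a row. All $n$-letter strategies then give the same output law. So the $n$-letter channel has $\Phi(\emptyset)=\emptyset$, and Theorem 1 applies. ∎

For $K=2$, $d=1$, $\nu=0$ and $p_1=p_2=1/2$, the sum capacity is exactly $1/4$ bit, while $\mathcal R=\{0\}$.

Single-letter coset coding recovers none of this rate. The two-user region of Padakandla and Pradhan [5, Sec. VII] combines binning with nested coset codes. Its sum-rate constraint can be written as
$$R_1+R_2\le H(U_1|S_1)+H(U_2|S_2)+\min_jH(V_j|U_j,S_j)-H(U_1,U_2,V_1+V_2|Y),\tag{15}$$
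where the triples $(U_j,V_j,X_j)$ are generated separately from the states $S_j$, and $V_1,V_2$ lie in a finite field. On the two-user ring, given $T=1$, the output is independent of $U_1$. Also, $(U_2,V_2)$ is then independent of $(U_1,V_1,Y)$ given $S_2$. Therefore
$$
\begin{aligned}
H(U_1,U_2,V_1+V_2|Y,T=1)&\ge H(U_1)+H(U_2,V_2|U_1,V_1,S_2,Y,T=1)\\
&\ge H(U_1|S_1)+H(U_2|S_2)+H(V_2|U_2,S_2).
\end{aligned}
$$
The case $T=2$ is symmetric, so the right side of (15) is never positive.

Finally, the two-user sum capacity in (14) is proportional to $p_1(1-p_1)$, while $W$ is affine in $p_1$. The sum capacity of the MAC with distributed states is thus not convex in the channel law, a phenomenon known for the quantum capacity [14]. Consequently it cannot be written as a supremum of expressions that are convex in $W$, as the single-user formula of [2] can.
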